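# CERTIFIED HIERARCHY DEPTH: AN EXACT PARITY TEST FOR RANDOM GRAPHS WITH UNKNOWN PARTITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A test for one more level of a graph hierarchy usually conditions on the levels already found. At bounded mean degree those levels are wrong on a constant fraction of the vertices, and the guarantee is lost. We construct a test that is exact without them. Its null contains every degree-corrected hierarchy of depth at most $\ell$ with independent edges (in odds or Poisson form), with no restriction on the number of blocks, their sizes or the degrees. We prove that a positive symmetric matrix has depth at most $\ell$ *if and only if* every placement of one fixed gadget of nested double edge swaps contains a swap that preserves the likelihood. That swap is unknown, but it makes the parity of the gadget a fair coin. This gives a finite-sample lower confidence bound on depth around any hierarchy builder run on separate edges.

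For bounded-degree block models with a fixed number of linear-size blocks, the bound is consistent whenever the builder's colours give different blocks different neighbour distributions. Almost every choice of weights needs no builder, and in the balanced Poisson model any weak recovery of the bottom level at a lower degree suffices. We also find the minimax resolution of depth testing against such hierarchical alternatives in the Poisson model. A second, conservative test detects a margin of order $n^{-1/4}$, and for $\ell\ge2$ an example of small constant degree shows that no valid test improves this order. The constants grow rapidly with depth, and we report no experiments.

## 1 INTRODUCTION

Can a sparse graph prove that it has another level? Anonymous (2027) observe that the usual hierarchy objectives cannot decide this. They compare each level with $k$ edge-swap resamples that preserve the levels above it, and obtain a false-positive rate of at most $1/(k+1)$ provided the graph is exchangeable with its resamples. They note that this ignores the estimation of the upper levels. Their procedure also keeps a spurious second level on all five two-block graphs with 640 vertices.

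Better estimation cannot close this gap, because at bounded degree every method misplaces a constant fraction of the vertices. Better resampling cannot close it exactly either: once the partition is unknown, the only exchangeable resampler is the identity (Proposition 1). Counting communities does not help, since a single level may contain any number of them.

We keep the double edge swap and resample less. Swaps can be nested so that, in any hierarchy of depth at most $\ell$, at least one of them is a fair coin. Their product is then a fair coin too, and this product is all we resample. Our contributions:

1. **A characterization of depth** (Theorem 1). One explicit product of $2\times2$ minors vanishes exactly on the positive symmetric matrices of depth at most $\ell$. Its monomials are forests, so it can be observed in sparse graphs.
2. **An exact test around any builder** (Theorem 2). The false-positive rate is at most $1/(k+1)$ for every $n$ and every degree-corrected hierarchy of depth at most $\ell$, however poor the builder. The builder must not see the tested edges.
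3. **Power at bounded degree** (Theorem 3, Section 6). The test rejects every fixed block model that is not such a hierarchy, provided the builder's colours separate the neighbour distributions of the blocks.
4. **The resolution limit** (Theorem 4). Against regular hierarchical Poisson alternatives and for $\ell\ge2$, the minimax detectable margin has order $n^{-1/4}$.

## 2 PRELIMINARIES

Let $V$ be a set of $n$ vertices and $\Lambda=(\lambda_{uv})$ a symmetric matrix with positive entries. We use two models with independent edges.

- In the *simple model*, a pair $u\ne v$ is an edge with odds $\lambda_{uv}$.
- In the *Poisson model* (Karrer and Newman, 2011), it carries $\mathrm{Poisson}(\lambda_{uv})$ edges, and $v$ carries $\mathrm{Poisson}(\lambda_{vv}/2)$ loops.

Results hold in both unless we say otherwise.

**Definition 1** (Depth)**.** *Let $\mathcal P_1,\dots,\mathcal P_{\ell+1}=\{I\}$ be partitions of a finite set $I$, each refining the next. The* height *$h(u,v)\ge1$ is the least $j$ for which $u$ and $v$ share a part $P\in\mathcal P_j$. A matrix on $I$ is a* hierarchy with $\ell$ levels *if, for some such partitions and positive numbers $\theta_u$ and $\omega_j(P)$,*

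$$\lambda_{uv}=\theta_u\theta_v\,\omega_j(P)\qquad\text{whenever } j=h(u,v)\text{ and }u,v\in P\in\mathcal P_j. \tag{1}$$

*Its* depth *is the least such $\ell$, or $\infty$ if there is none.*

Depth 0 means rank one. Parts may repeat across levels, so unbalanced trees are included, and the weights need not be monotone. Taking the least $\ell$ is necessary because degree parameters can absorb a change of root (Fang and Rohe, 2023). For example, any three blocks form a single level: take $\theta_1^2=\lambda_{12}\lambda_{13}/\lambda_{23}$, and so on.

**Lemma 1** (Outside view)**.** *In (1), if $h(u,v)\le j\le\min\{h(u,z),h(v,z)\}$, then $\lambda_{uz}/\theta_u=\lambda_{vz}/\theta_v$.*

*Proof.* A part at level $j$ or higher contains $u$ if and only if it contains $v$. So the pairs $u,z$ and $v,z$ first meet in the same part. □

A *colouring* is a map $\kappa:V\to\{1,\dots,q\}$ that is fixed, or independent of the tested graph given $\Lambda$. Section 5 obtains one from any builder. The next definition is needed only for power.

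**Definition 2** (Regular block model)**.** *A coloured block model has $\lambda_{uv}=\theta_u\theta_vB_{x_ux_v}/n$, with block labels $x_v\in\{1,\dots,K\}$. The* profile *of block $a$ is the probability vector $\mu_a$ on colours given by $\mu_a(i)\propto\sum_{v:\kappa(v)=i}\theta_vB_{ax_v}$. The model is* $M$-regular *if:*

- *$q\le M$, and every block has at least $n/M$ vertices;*
- *all $\theta_v$ and $B_{ab}$ lie in $[1/M,M]$;*
- *$\|\mu_a-\mu_b\|_1\ge1/M$ for $a\ne b$.*

The matrix $B$ need not be a hierarchy. The depths of $B$ and $\Lambda$ agree, since a representation (1) lifts from blocks to vertices and restricts to one vertex per block.

## 3 THE PARITY TEST

A *square* $(u,v;z,z')$ has four *slots* $uz,uz',vz,vz'$ and two *states*. State $+1$ is the edge pair $\{uz,vz'\}$, and state $-1$ is $\{uz',vz\}$. A double edge swap changes the state. The square's *tetrad* is $\lambda_{uz}\lambda_{vz'}-\lambda_{uz'}\lambda_{vz}$.

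**Definition 3** (Swap gadget)**.** *The gadget $H_0(u,v)$ consists of two* terminal *roles $u,v$ and no squares. For $j\ge1$, the gadget $H_j(u,v)$ consists of two new roles $z,z'$, the square $(u,v;z,z')$, and the four gadgets*

$$H_{j-1}(u,z),\quad H_{j-1}(u,z'),\quad H_{j-1}(v,z),\quad H_{j-1}(v,z'),$$

*whose other roles are all new. A* placement *is any map from the roles to the index set of a matrix, not necessarily injective. The* margin *of the matrix is*

$$\gamma_\ell(\Lambda)=\max_{\text{placements of }H_{\ell+1}}\ \min_{\text{squares}}\ |\text{tetrad}|.$$

The gadget $H_{\ell+1}$ has $N=(4^{\ell+1}-1)/3$ squares and $2N+2$ roles. Each slot joins a new role of its square to an older role, so different squares share no slot. Choosing a state for each square gives every non-terminal role exactly one edge to an older role. The result is a forest of two trees, one per terminal.

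**Definition 4** (Parity test of depth $\le\ell$)**.** *Given a graph $G$ and a colouring:*

1. *Draw $2N+3$ disjoint groups of $\lfloor n/(2N+3)\rfloor$ vertices uniformly at random: one group per role, and a reference group $V_0$. Pair the two terminal groups by a uniformly random bijection.*
2. *Let $G^*$ keep the edges between groups whose roles form a slot. For each terminal pair, take the union of its components in $G^*$. Call this union a* copy *if it has one vertex of each role and its edges are exactly one state of every square, without multiplicity.*
3. *The* parity *$\xi_i\in\{\pm1\}$ of copy $i$ is the product of its states. The* signature *$s(v)\in\mathbb N^q$ counts the edges from $v$ to each colour in $V_0$. The* type *$\tau_i$ lists the signatures of the copy's vertices by role.*
4. *Compute any score $S(\xi,\tau)$. Reject if it exceeds all $k$ scores obtained by replacing $\xi$ with independent vectors of fair signs.*

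## 4 THEORY

**Theorem 1** (Exact characterization of depth)**.** *A positive symmetric matrix $\Lambda$ has depth at most $\ell$ if and only if $\gamma_\ell(\Lambda)=0$.*

Proof in Appendix A.

**Corollary 1** (Planted depth is true depth)**.** *Let $B$ have the form (1) with $D\ge1$ levels, $\theta\equiv1$ and $\mathcal P_1$ the singletons. Suppose every part above level 1 has at least two children, the root has weight $\omega_0$, and every other weight exceeds its parent's by at least $g>0$. Then $\gamma_{D-1}(B)\ge2\omega_0g$, and $B$ has depth exactly $D$.*

*Proof.* If $h(a,b)>j\ge1$, choose $z,z'$ with $h(a,z)=h(b,z')=j$. The tetrad of $(a,b;z,z')$ is at least $(B_{ab}+g)^2-B_{ab}^2$. All four slots have height greater than $j-1$, so we can recurse. Start with $j=D$ and apply Theorem 1. □

**Theorem 2** (Exact validity)**.** *Let $\Lambda$ have depth at most $\ell$, and let the colouring be arbitrary. Condition on the groups and pairing, the vertex sets of the copies, and all edges other than those of the copies. Then the parities are independent fair signs. Hence, for every $n$ and every score, the test rejects with probability at most $1/(k+1)$, with equality if ties are broken at random.*

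Proof in Appendix A.

For power we use one specific score and its tail bound:

$$Y=\max_\tau\Big|\sum_{i:\tau_i=\tau}\xi_i\Big|,\qquad p_\ell=\min\{1,\ 2n\,e^{-Y^2/(2n)}\},$$

with $Y=0$ if there is no copy. There are at most $n$ copies, so Theorem 2, Hoeffding's inequality and a union bound over types make $p_\ell$ a valid p-value. It also bounds the probability that one resampled score reaches $Y$.

**Theorem 3** (Power at bounded degree)**.** *For all $M,\ell$ and $\gamma>0$ there are $c,C>0$ such that every $M$-regular block model with $\gamma_\ell(B)\ge\gamma$ satisfies*

$$\Pr[\,p_\ell\le e^{-cn}\,]\ge1-C/n.$$

Proof in Appendix A.

### 4.1 CERTIFIED DEPTH

Define the *certified depth* $\hat d=\min\{\ell:p_\ell>\alpha\}$, where $0<\alpha<1$.

**Corollary 2** (Valid and consistent depth)**.** *For every $n$, $\Lambda$ and colouring, $\Pr[\hat d>\mathrm{depth}(\Lambda)]\le\alpha$. Along $M$-regular models with a fixed matrix $B$ of finite depth $D$,*

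$$\Pr[\hat d=D]\ge1-\alpha-O(1/n),$$

*for fixed $\alpha$ and also for $\alpha=1/n$. If the fixed matrix $B$ is not a hierarchy, then $\hat d\to\infty$ in probability.*

*Proof.* Overshooting requires a rejection at the true depth. Below the true depth, Theorem 1 gives a positive margin and Theorem 3 gives a rejection. □

### 4.2 THE BOUNDARY: WHAT UNKNOWN PARTITIONS COST

The first cost is that one cannot resample the whole graph.

**Proposition 1** (No exchangeable resampler)**.** *Suppose a randomized map $G\mapsto G'$ makes $(G,G')$ exchangeable under every simple model of depth at most 1. Then $G'=G$ almost surely.*

*Proof.* Suppose the map moves $g$ to $g'\ne g$ with positive probability. Exchangeability forces $\Pr_\Lambda(g)/\Pr_\Lambda(g')$ to equal a ratio of transition probabilities, which does not depend on $\Lambda$. Take a pair $uv$ on which $g$ and $g'$ differ, and make $\{u,v\}$ a part of $\mathcal P_1$. Varying its weight changes the ratio. □

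The second cost is resolution. If the blocks were known under the null as well as the alternative, edge counts would estimate $B$ to within order $n^{-1/2}$. With unknown blocks the exponent is halved.

**Theorem 4** (Resolution limit)**.** *Work in the Poisson model.*

*(a) For all $M,\ell,\alpha$ there are a constant $C$ and a test with the following properties. It has level $\alpha$ on every $\Lambda$ of depth at most $\ell$, under any colouring with at most $M$ colours. It has power at least $1-\alpha$ on every $M$-regular model for which $B$ has finite depth and $\gamma_\ell(B)\ge Cn^{-1/4}$.*

*(b) For all $\ell\ge2$ and $\eta>0$ there are $M$ and $c>0$ such that, for all large $n$, the following holds. Some $M$-regular model of depth $\ell+1$, coloured by its true blocks, has $\gamma_\ell(B)\ge cn^{-1/4}$, yet every test of level $\alpha$ for depth at most $\ell$ has power at most $\alpha+\eta$ on it.*

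Proof in Appendix B.

The example in (b) has two consecutive weak levels. A shallower hierarchy imitates them by giving each of them to a hidden half of the vertices. Part (a) shows that further weak levels do not lower the exponent again.

## 5 ALGORITHM

To wrap a builder, hold out a vertex set $S$. Run the builder on all pairs not contained in $S$, colour each vertex of $S$ by its bottom cluster, and apply Definition 4 to the subgraph induced on $S$. That subgraph is independent of the colours, and restriction does not increase depth.

In the Poisson model one may instead split the edges at random, giving one share to the builder and testing the other. Thinning also reduces denser Poisson graphs to bounded degree.

Each level needs one computation of connected components and one sort of the types, so it takes near-linear time. The builder runs once. Only its colours are used, so $\hat d$ can exceed the depth of the builder's own tree.

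## 6 PLANTED HIERARCHIES

**Weak builders.** Regularity asks little of the colours. Suppose $\theta\equiv1$, $B$ is fixed and invertible, and the limiting table of blocks against colours has rank $K$. Then the profiles are linearly independent, hence distinct. This covers a builder that returns the true block with any fixed positive probability and a uniform guess otherwise.

**No builder.** Usually the degrees already supply the colours.

**Corollary 3** (Generic hierarchies)**.** *Fix a tree on $K$ blocks and positive limiting block proportions. Let $\lambda_{uv}=B_{x_ux_v}/n$, where $B_{ab}$ is the weight of the lowest common ancestor of $a$ and $b$. Hold out a random half $S$, and colour $v\in S$ by whether it has a neighbour outside $S$. For Lebesgue-almost every choice of positive node weights, $\hat d=\mathrm{depth}(B)$ with probability at least $1-\alpha-o(1)$.*

Proof in Appendix A. The weights may be so small that the graph has no giant component.

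**The balanced model.** The benchmark of Anonymous (2027) is symmetric, so Corollary 3 does not apply to it. Consider its Poisson version. Labels are independent and uniform on the bottom blocks of a tree with $D$ levels, with branching at least two and constant within each level. The weights are $\lambda_{uv}=t\,w_{h(u,v)}/n$, where $w_1>\dots>w_{D+1}>0$.

For a rule $f_G:V\to\{0,1\}$, put $r_a=\frac1n\#\{v:x_v=a,\ f_G(v)=1\}$. Say the bottom level is *weakly recoverable at $t$* if there are a rule and $\epsilon>0$ such that, for all large $n$, with probability at least $\epsilon$ some sibling blocks $a,a'$ have $|r_a-r_{a'}|\ge\epsilon$.

**Corollary 4** (Weak recovery suffices)**.** *Suppose the bottom level is weakly recoverable at $t_0$, and let $t>t_0$. There is a lower confidence bound on depth, valid at level $\alpha$ for all Poisson models, that equals $D$ in this model with probability at least $1-\alpha-o(1)$.*

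Proof in Appendix A.

## 7 RELATED WORK

The per-level testing problem, and the aim of wrapping any builder, come from Anonymous (2027). Model (1) is the hierarchical random graph of Clauset et al. (2008) with degree correction; Fang and Rohe (2023) study its tree-metric form. Depth has been selected by description length (Peixoto, 2014) and spectrally (Schaub et al., 2023). The recovery guarantees of Li et al. (2022) and Dreveton et al. (2023) concern growing degree. Mossel et al. (2024) relate weak recovery to testing against a null with no communities. We know of no earlier finite-sample valid test of depth at most $\ell\ge1$ with proved power at bounded degree.

Exact conditional tests (Diaconis and Sturmfels, 1998) apply to block models whose labels are known, and Karwa et al. (2024) combine them with estimated labels. The tests of Lei (2016) and Zhang and Amini (2021) are asymptotic and need consistent labels; our signatures are the latter's column aggregates. Yanchenko et al. (2026) apply universal inference to networks, including block models with prescribed numbers of communities. McCormack (2025) relates unbiased tests to separating polynomials in multinomial models.

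Tetrads are classical invariants of latent trees (Zwiernik, 2017; Leung and Drton, 2018), and the converse in Theorem 1 resembles recursive grouping (Choi et al., 2011). That one fair sign makes a product of independent signs fair is elementary. What is new here is an invariant for depth whose monomials are forests related by swaps. Theorem 4(a) uses the one-sided confidence-set construction of Donoho (1988), and its exponent parallels that of overfitted mixtures (Chen, 1995).

## 8 LIMITATIONS

(1) The gadget grows as $4^\ell$ and copies are rare. Validity holds at every $n$, but we expect no useful power at the graph sizes of Anonymous (2027).

(2) Exactness needs independent edges, with (1) describing odds or Poisson means. A rejection may reflect structure that is not hierarchical at all.

(3) The bound is one-sided, as it must be: an arbitrarily weak extra level cannot be excluded. On unbalanced trees, Definition 1 also differs from modal leaf depth.

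(4) Power is proved for boundedly many blocks of linear size. We do not prove that weak recovery is necessary.

(5) We give no efficient algorithm for Theorem 4(a) or Corollary 4, and we do not claim that the parity test attains the rate $n^{-1/4}$. The lower bound uses $\ell\ge2$ and a small constant mean degree.

## 9 CONCLUSION

A level can be certified without knowing the levels above it. Bounded depth is equivalent to the presence of a likelihood-preserving swap in every placement of one gadget, and the gadget's parity turns this into an exact test. The builder then affects only power. At bounded degree, colours that merely separate the blocks' neighbour distributions are enough to recover the depth.

## A PROOFS

Constants $c,C>0$ may change from line to line and depend only on the fixed parameters of the statement. We use the Efron–Stein inequality (Steele, 1986): a function $F$ of independent variables satisfies $\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F^{(i)})^2$, where $F^{(i)}$ is its value after variable $i$ is resampled.

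### Proof of Theorem 1

*Depth at most $\ell$ implies margin zero.* We show by induction on $j\ge1$ that if $h(u,v)\le j$, then every placement of $H_j$ with terminals at $u,v$ has a zero tetrad.

Let $(u,v;z,z')$ be the top square. If its four slots all have height at least $j$, which always holds for $j=1$, then its tetrad vanishes by Lemma 1. Otherwise some slot has height at most $j-1$, and induction applies to the gadget attached to that slot. Now take $j=\ell+1$.

*Margin zero implies depth at most $\ell$.* Write $a\sim_jb$ if every placement of $H_j$ with terminals at $a,b$ has a zero tetrad. Thus $\sim_0$ is empty. Put

$$Z_j(a,b)=\{z:\ a\not\sim_jz,\ b\not\sim_jz\}.$$

The four subgadgets can be placed independently, so

$$a\sim_{j+1}b\iff \lambda_{az}/\lambda_{bz}\text{ is constant on }Z_j(a,b). \tag{2}$$

Hence $\sim_j$ is symmetric and reflexive for $j\ge1$. By induction, the relations increase with $j$ and the sets $Z_j$ decrease.

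We next prove transitivity. The relation $\sim_1$ is proportionality of rows. Suppose $\sim_j$ is an equivalence. By (2) and monotonicity, rows in one class are proportional outside that class.

Let $a\sim_{j+1}b\sim_{j+1}c$. If $a\sim_jc$ we are done. If $b$ is $\sim_j$-equivalent to $a$ or $c$, then $Z_j(a,c)$ lies in both $Z_j(a,b)$ and $Z_j(b,c)$, and we multiply the two constant ratios.

Otherwise the three classes are distinct. Let $R$ be the complement of their union. The ratio $\lambda_{az}/\lambda_{cz}$ is constant on $R$. By symmetry of $\Lambda$, it is also constant on the class of $b$. For $z\in R$, (2) gives

$$\lambda_{bc}\lambda_{az}=\lambda_{ac}\lambda_{bz}=\lambda_{ab}\lambda_{cz},$$

so the two constants agree. Hence $a\sim_{j+1}c$.

Let $\mathcal P_j$ be the classes of $\sim_j$. By hypothesis there is a least $m\le\ell+1$ with $\mathcal P_m=\{I\}$. If $m=1$, then $\Lambda$ has rank one, so assume $m\ge2$. We use the following connectivity fact. Among the pairs whose elements lie in different classes of a partition, one can pass from any pair to any other by replacing one element at a time.

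We first find $\theta$ with $\lambda_{ab}=\theta_a\theta_b$ whenever $a\not\sim_{m-1}b$. If $\mathcal P_{m-1}$ has two classes, the submatrix between them has rank one, which suffices. Otherwise put

$$\theta_a^2=\lambda_{ab}\lambda_{ac}/\lambda_{bc},$$

with $a,b,c$ in three different classes. Replacing $b$ by another admissible $b'$ does not change this value, because $b\sim_mb'$ and $a,c\in Z_{m-1}(b,b')$. By connectivity $\theta_a$ is well defined. Using one triple for both $a$ and $b$ gives $\theta_a\theta_b=\lambda_{ab}$.

Finally let $P\in\mathcal P_j$ with $j<m$. Choose $o$ outside the class of $\mathcal P_{m-1}$ containing $P$, so that $\theta_a=\lambda_{ao}/\theta_o$ on $P$. Suppose $a,a',b\in P$ with $b\not\sim_{j-1}a$ and $b\not\sim_{j-1}a'$. Then $b,o\in Z_{j-1}(a,a')$, and (2) gives $\lambda_{ab}/\theta_a=\lambda_{a'b}/\theta_{a'}$.

By connectivity, $\lambda_{ab}/(\theta_a\theta_b)$ takes one value on the pairs of height $j$ in $P$. For $j=1$ the replacements are unrestricted, so the diagonal is included. This is (1) with $m-1$ levels. □

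### Proof of Theorem 2

Fix the colouring, groups and pairing. A copy is a union of components of $G^*$ and contains no terminals but its own. Hence the copies are vertex-disjoint, and each is disjoint from the components of every other terminal pair.

Changing states inside a copy therefore leaves it a copy on the same vertices and affects no other terminal pair. So the graphs consistent with the conditioning are exactly those obtained by choosing all states of all copies freely.

In both models, a pair $u\ne v$ is $\lambda_{uv}$ times as likely to carry one edge as none. Squares share no slot, so their states are conditionally independent, and

$$\mathbb E[\xi_i\mid\text{conditioning}]=\prod_{\text{squares of copy }i}\frac{\lambda_{uz}\lambda_{vz'}-\lambda_{uz'}\lambda_{vz}}{\lambda_{uz}\lambda_{vz'}+\lambda_{uz'}\lambda_{vz}}.$$

By Theorem 1, one factor is zero. The conditioning fixes the types, so the observed score and its $k$ resamples are conditionally independent and identically distributed. □

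### Proof of Theorem 3

Fix a placement $(a_\rho)$ in $B$ that attains the margin, where $\rho$ ranges over roles. By Chebyshev's inequality for sampling without replacement, the following hold with probability $1-O(1/n)$:

- each group $\rho$ contains at least $cn$ vertices of block $a_\rho$;
- at least $cn$ terminal pairs lie in the two prescribed blocks;
- the profiles $\mu'_a$ computed from $V_0$ alone are at $\ell_1$-distance at least $1/(2M)$ from each other.

Fix such groups and pairing.

*Isolating a block.* For $b\ne a$, let $A$ be the set of colours on which $\mu'_a>\mu'_b$, and put

$$F_{ab}(y)=\sum_{i\in A}y_i-\mu'_b(A)\sum_iy_i,\qquad F_a=\prod_{b\ne a}F_{ab}. \tag{3}$$

Each $F_{ab}$ has coefficients in $[-1,1]$. The polynomial $F_a$ is homogeneous, vanishes at every $\mu'_b$ with $b\ne a$, and is at least $c$ at $\mu'_a$. Write $F_a(y)=\sum_s\psi_a(s)y^s/s!$. The function $\psi_a$ is bounded and supported on $|s|=K-1$.

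In the Poisson model, for $v\notin V_0$, the signature $s(v)$ has independent Poisson coordinates with mean vector $m_v\mu'_{x_v}$, where $c\le m_v\le C$. Hence

$$\mathbb E\,\psi_a(s(v))=e^{-m_v}F_a(m_v\mu'_{x_v}).$$

This is zero if $x_v\ne a$ and at least $c$ if $x_v=a$. In the simple model the same holds up to $O(1/n)$, by Poisson approximation.

*Mean.* Let $v_{i\rho}$ be the vertex of copy $i$ in role $\rho$, and put

$$Y'=\sum_i\xi_i\prod_\rho\psi_{a_\rho}(s(v_{i\rho})).$$

Take a tuple $\mathbf v$ with one vertex from each role group and with paired terminals. Let $\pi(\mathbf v)\in[c,1]$ be the probability that no edge of $G^*$ touches it. The probability that $\mathbf v$ is a copy with specified states equals $\pi(\mathbf v)$ times the product of the weights of its $2N$ edges. The signatures are independent of each other and of $G^*$. Summing over states gives

$$\mathbb EY'=\sum_{\mathbf v}\pi(\mathbf v)\prod_{\text{squares}}(\lambda_{uz}\lambda_{vz'}-\lambda_{uz'}\lambda_{vz})\prod_\rho\mathbb E\,\psi_{a_\rho}(s(v_\rho)).$$

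At least $cn^{2N+1}$ tuples lie in the prescribed blocks. Each of their tetrads is the corresponding tetrad of $B$ times $\theta_u\theta_v\theta_z\theta_{z'}/n^2$. So for large $n$ their terms have a common sign and size at least $cn^{-2N}$. All other tuples contribute $O(1)$ in total. Thus $|\mathbb EY'|\ge cn$.

*Variance.* Resampling one vertex pair changes its edge count with probability $O(1/n)$. It affects only copies containing one of the two vertices, of which there are at most two before and two after. Efron–Stein gives $\operatorname{Var}Y'=O(n)$.

Hence $|Y'|\ge cn$ with probability $1-O(1/n)$. Since $Y'$ is a bounded linear combination of boundedly many of the sums defining $Y$, we also have $Y\ge cn$. □

### Proof of Corollary 3

Let $\pi_a$ be the block proportions. The fraction of held-out vertices of block $b$ with no neighbour outside $S$ converges in probability to $e_b=\exp(-\frac12\sum_{b'}B_{bb'}\pi_{b'})$. The profile of block $a$ therefore gives that colour the limiting mass

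$$\sum_bB_{ab}\pi_be_b\Big/\sum_bB_{ab}\pi_b.$$

This is real-analytic in the node weights. As the off-diagonal weights tend to zero, it tends to $\exp(-B_{aa}\pi_a/2)$. So the difference of two such masses is not identically zero, and it vanishes only on a Lebesgue-null set.

Outside these finitely many sets, the held-out model is $M$-regular for some $M$ with probability $1-o(1)$. Apply Corollary 2 conditionally on $S$ and the colours. □

### Proof of Corollary 4

Assign each edge to $G_0$ with probability $t_0/t$, and otherwise to $G_1$. List the functions $f_{G'}$ for all $G'$ within $n^{2/3}$ edge edits of $G_0$, and use every $\binom K2$-tuple of listed functions as a colouring. There are at most $J=e^{o(n)}$ colourings, for a deterministic $J$.

Replace $p_\ell$ by $J$ times its minimum over these colourings, computed on $G_1$. Given $\Lambda$, the graphs $G_0$ and $G_1$ are independent, so this is a valid p-value. By Theorem 3 and Corollary 1, it suffices to show that with probability $1-o(1)$ some listed colouring makes the model $M$-regular.

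Let $B_{ab}=w_{h(a,b)}$, and let $\mathcal A_{ab}$ be the event that $f_{G_0}$ gives $|(Br)_a-(Br)_b|\ge c$. For siblings,

$$(Br)_a-(Br)_{a'}=(w_1-w_2)(r_a-r_{a'}).$$

Tree automorphisms applied to $x$ preserve the law of $(x,G_0)$ and act transitively on sibling pairs. So $\Pr(\mathcal A_{aa'})\ge c$ for every sibling pair. For any other block $b$, the triangle inequality separates $b$ from $a$ or from $a'$ on this event. The automorphism exchanging $a$ and $a'$ then gives $\Pr(\mathcal A_{ab})\ge c$, after decreasing $c$.

Let $\Delta$ be the least number of label changes and edge edits taking $(x,G_0)$ into $\mathcal A_{ab}$. Generate the edges from one independent Poisson process per pair, as in the similar estimate of Hirst (2019). Resampling a label changes $\Delta$ by $O(1)$ in mean square, and resampling a process changes it by $O(1/n)$ in mean square. Thus $\operatorname{Var}\Delta=O(n)$. Since $\Pr[\Delta=0]\ge c$, we get $\mathbb E\Delta=O(\sqrt n)$, and so $\Delta\le n^{2/3}$ with probability $1-o(1)$.

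Changing $n^{2/3}$ labels moves $r$ by $o(1)$. So, for every pair $a\ne b$, the list contains a function with $|(Br)_a-(Br)_b|\ge c/2$ under the true labels. All blocks have the same expected degree up to $o(1)$, so the tuple of these functions separates all profiles. □

## B THE RESOLUTION LIMIT

The upper bound rests on a stability statement. Its error is linear in $\epsilon$, however many levels are weak.

**Lemma 2** (Stability of depth)**.** *Let $T$ be a matrix on $V$ of depth at most $\ell$. Let $E$ be a $K\times K$ matrix of finite depth with entries in $(0,1]$. Given functions $\phi_a:V\to\mathbb R$ and probability vectors $y_a$ on $V$, put*

$$\mathrm{err}(v)=\max_{a,b}\big|\phi_a(v)\,(T\phi_b)(v)-E_{ab}\,y_a(v)\big|,\qquad \epsilon=\sum_v\mathrm{err}(v).$$

*Then $\gamma_\ell(E)\le C\epsilon$, where $C$ depends only on $\ell$.*

*Proof.* Assume $\gamma=\gamma_\ell(E)>0$, and note that $\gamma\le1$. Let $\mathcal P_j$ be the partitions of $T$, and set

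$$O_j(a,b)=\sum_{P\in\mathcal P_j}\min\{y_a(P),y_b(P)\}.$$

We show that $O_j(a,b)\le C_j\epsilon/\gamma$ whenever $H_j$ has a placement in $E$ with terminals at $a,b$ and all tetrads at least $\gamma$ in absolute value. Since $O_{\ell+1}=1$, this proves the lemma.

Let $(a,b;z,z')$ be the top square and fix $P\in\mathcal P_j$. Write $e=\sum_{v\in P}\mathrm{err}(v)$, and let $m\le m'$ be the two numbers $y_a(P)$ and $y_b(P)$.

*Case $j=1$.* The rows of $T$ in $P$ are proportional. So the matrix with entries $\sum_{v\in P}\phi_i(v)(T\phi_{i'})(v)$ has rank at most one. Its entries are within $e$ of $E_{ii'}y_i(P)$. The minor with rows $a,b$ and columns $z,z'$ gives $mm'\gamma\le4m'e+2e^2$. Hence $m\le6e/\gamma$, and summing over $P$ gives $C_1=6$.

*Case $j\ge2$.* Summing over the children $R$ of $P$, put

$$\delta=\sum_R\min\{y_a(R)+y_b(R),\ y_z(R)+y_{z'}(R)\}.$$

The minimum is subadditive in each argument. By induction on the four subgadgets, the sum of $\delta$ over all $P$ is at most $4C_{j-1}\epsilon/\gamma$.

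Let $Q$ be the union of the children in which the first argument is larger, and write $\bar y_i=y_i(Q)$. Then

$$\bar y_z,\bar y_{z'}\le\delta,\qquad \bar y_a\ge y_a(P)-\delta,\qquad \bar y_b\ge y_b(P)-\delta.$$

Consider the antisymmetric matrix

$$\Omega_{ii'}=\sum_{v\in Q}\big(\phi_i\,T\phi_{i'}-\phi_{i'}\,T\phi_i\big)(v).$$

Its entries are within $2e$ of $(\bar y_i-\bar y_{i'})E_{ii'}$. Pairs of vertices inside $Q$ cancel, by symmetry of $T$. By Lemma 1, the submatrix of $T$ between $Q$ and its complement has rank at most one. So $\Omega_{ii'}=f_ig_{i'}-f_{i'}g_i$ for some vectors $f,g$, and therefore

$$\Omega_{ab}\Omega_{zz'}-\Omega_{az}\Omega_{bz'}+\Omega_{az'}\Omega_{bz}=0. \tag{4}$$

Two of the products $E_{ab}E_{zz'}$, $E_{az}E_{bz'}$ and $E_{az'}E_{bz}$ are equal: apply Lemma 1 in $E$ to a pair of least height among the four indices. The last two products differ by at least $\gamma$. After exchanging $z$ and $z'$ if necessary, the first two are equal. We also have the identity

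$$(\bar y_a-\bar y_b)(\bar y_z-\bar y_{z'})-(\bar y_a-\bar y_z)(\bar y_b-\bar y_{z'})+(\bar y_a-\bar y_{z'})(\bar y_b-\bar y_z)=0.$$

So substituting $(\bar y_i-\bar y_{i'})E_{ii'}$ for $\Omega_{ii'}$ turns the left side of (4) into

$$(\bar y_a-\bar y_{z'})(\bar y_b-\bar y_z)(E_{az'}E_{bz}-E_{az}E_{bz'}).$$

If $m>4\delta+e$, this has absolute value at least $mm'\gamma/4$. The substitution changes the left side by at most $3(4em'+4e^2)\le24em'$. In all cases, therefore, $m\le4\delta+96e/\gamma$. Summing over $P$ gives $C_j=16C_{j-1}+96$. □

### Proof of Theorem 4(a)

*Moments.* Give each edge a uniformly random orientation and one of $L=6M+2$ layers. The numbers of arcs $v\to z$ in the layers are independent $\mathrm{Poisson}(T_{vz})$ variables, where $T=\Lambda/(2L)$. Put $d=T\mathbf1$ and $Uf=e^{-d}\,Tf$. Then $Uf(v)$ is the expectation of the variable that equals $f(z)$ if $v\to z$ is the only out-arc of $v$ in a given layer, and zero otherwise.

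Let $\mathbf f=(f_1,\dots,f_q)$ be the colour indicators. A *monomial* is a product of at most $2M$ functions $Uf_i$, possibly empty. Consider the finitely many moments

$$\frac1n\sum_v g_0(v)\,Ug_1(v)\,Ug_2(v)\qquad\text{and}\qquad\frac1n\sum_v g(v)\,d(v), \tag{5}$$

where $g_0,g_1,g_2,g$ are monomials and $g$ is nonempty. Estimate each occurrence of $U$ by the variable above, and $d(v)$ by an out-degree, using a different layer for each occurrence. These estimates are unbiased.

Their variances are at most $C/n$ for every $\Lambda$. For the second kind, the summands are independent, with second moment at most $de^{-d}(d+d^2)$.

For the first kind, the summands lie in $[0,1]$, and we resample the out-arcs of one vertex $z$. Besides its own summand, this can affect only summands of vertices with an arc into $z$. It does so only if $z$ has exactly one out-arc in some layer, before or after resampling. That event has probability at most $2L\,d(z)e^{-d(z)}$. The number of arcs into $z$ from other vertices is independent of it, and is Poisson with mean at most $L\,d(z)$. The mean square change of the sum is thus bounded, and Efron–Stein applies.

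*The test.* Choose $C_1$ so that, for every $\Lambda$, all estimates are within $C_1/\sqrt n$ of their means with probability at least $1-\alpha$. Reject if no matrix of depth at most $\ell$ on the coloured vertex set has moments within $C_1/\sqrt n$ of the estimates. This test has level $\alpha$.

For power, suppose a regular alternative of finite depth and a null matrix have moments within $2C_1/\sqrt n$ of each other. It suffices to prove $\gamma_\ell(B)\le Cn^{-1/4}$. We may assume that $K\ge2$ and that $n$ is large.

Define $F_a$ by (3), using the alternative's profiles $\mu_a$. In either model put

$$\chi_a=F_a(U\mathbf f)\cdot U\mathbf1,\qquad\phi_a=\chi_a^2,\qquad\beta_a=\frac1n\sum_v\phi_a(v)d(v).$$

Since $|\chi_a|\le(de^{-d})^2$, we have $|\chi_a|e^d\le1$ and $\beta_a\le1$.

*The alternative.* Mark its quantities with a star. The function $\phi^*_a$ vanishes outside block $a$ and lies in $[c,1]$ on it. On block $a$, the ratio $T^*\phi_b^*/d^*$ is a constant $R_{ab}\in[0,1]$. Put

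$$E_{ab}=R_{ab}\beta_a^*=\tfrac1n\langle\phi_a^*,T^*\phi_b^*\rangle=\nu_a\nu_bB_{ab},\qquad \nu_a=\frac{1}{n\sqrt{2L}}\sum_v\theta_v\phi^*_a(v)\ge c.$$

Thus $E$ has finite depth, its entries lie in $(0,1]$, and $\gamma_\ell(E)\ge c\,\gamma_\ell(B)$.

*The null.* Both $\beta_a$ and

$$\frac1n\sum_v\chi_a(v)^2\,\big[U(\phi_b-R_{ab})(v)\big]^2$$

are bounded linear combinations of the moments (5). The displayed quantity vanishes under the alternative. Under the null it is therefore at most $Cn^{-1/2}$, and $|\beta_a-\beta_a^*|\le Cn^{-1/2}$. Using $|\chi_a|e^d\le1$ and Cauchy–Schwarz, we obtain

$$\frac1n\sum_v\phi_a(v)\,\big|T\phi_b(v)-R_{ab}\,d(v)\big|\le Cn^{-1/4}.$$

Since $\beta_a^*\ge c$, we can define the probability vectors $y_a=\phi_ad/(n\beta_a)$. They satisfy

$$\tfrac1n\phi_aT\phi_b-E_{ab}y_a=\tfrac1n\phi_a(T\phi_b-R_{ab}d)+R_{ab}(\beta_a-\beta_a^*)y_a.$$

Lemma 2 applies to $T/n$ with $\epsilon\le Cn^{-1/4}$, and gives $\gamma_\ell(B)\le Cn^{-1/4}$. □

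### Proof of Theorem 4(b)

Let $D=\ell+1\ge3$ and $g=n^{-1/4}$. Split $V$ as evenly as possible into blocks indexed by $\{0,1\}^D$, and colour each vertex by its block. Let $A_i(u,v)$ indicate that the labels of $u$ and $v$ agree in their first $i$ bits. For a small constant $t>0$, the alternative is

$$\Lambda=tW/n,\qquad W=1+gA_1+gA_2+A_3+\dots+A_D.$$

The term $A_D$ separates the profiles, so this model is $M$-regular for some $M=M(t,\ell)$. By Corollary 1, it has depth $D$ and margin at least $2t^2g$.

For $\sigma\in\{\pm1\}^V$, let $A^\sigma(u,v)$ equal $A_1(u,v)$ if $\sigma_u=1$, and $A_2(u,v)$ otherwise. Put

$$W^\sigma=1+\mathbf 1[\sigma_u=\sigma_v]\,\big(4gA^\sigma+2A_3+\dots+2A_D\big).$$

This matrix has depth at most $\ell$. Its top level groups vertices by $\sigma$ together with their first bit or first two bits, according to $\sigma$. Its other $D-2$ levels use $\sigma$ and the first $3,\dots,D$ bits. Direct expansion gives

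$$\Delta^\sigma:=W^\sigma-W=\sigma_u\sigma_v(W-1)+g(\sigma_u+\sigma_v)(A_1-A_2).$$

Let $\mathbb P$ be the law of the alternative, and let $\mathbb Q$ be the mixture of the nulls $tW^\sigma/n$ over uniform $\sigma$. For independent uniform $\sigma$ and $\sigma'$, the Poisson likelihood gives

$$1+\chi^2(\mathbb Q\,\|\,\mathbb P)=\mathbb E\exp\Big(\frac t{2n}\sum_{u,v}\frac{\Delta^\sigma_{uv}\Delta^{\sigma'}_{uv}}{W_{uv}}\Big).$$

Expand the product. Every term has a bounded coefficient depending only on the two blocks. It multiplies either $\zeta_u\zeta'_v$ with $\zeta,\zeta'\in\{\sigma,\sigma',\sigma\sigma'\}$, or $g^2\sigma_u\sigma'_u$, or $g^2\sigma_v\sigma'_v$.

Let $X$ be the largest absolute value of a block sum of $\sigma$, $\sigma'$ or $\sigma\sigma'$, divided by $\sqrt n$. The exponent is at most

$$Ct\,(X^2+g^2\sqrt n\,X)=Ct\,(X^2+X),$$

where $C$ depends only on $\ell$. By Hoeffding's inequality, $X$ is sub-Gaussian uniformly in $n$. So $\chi^2(\mathbb Q\,\|\,\mathbb P)\le\eta^2$ once $t$ is small enough, and the total variation distance is then at most $\eta$. A test of level $\alpha$ rejects with probability at most $\alpha$ under $\mathbb Q$, and hence at most $\alpha+\eta$ under $\mathbb P$. □
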